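# Second derivative methods: the sharp exponent of smoothed evaluation complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The local convergence theory of second derivative SQP methods applies once an iterate is close to a regular minimizer. Regularity holds after almost every perturbation of the problem, but this says nothing about how long a method takes to get close. We bound this time, measured in evaluations of the problem functions and their first two derivatives.

Suppose that the Hessians are Lipschitz continuous and that the objective is perturbed by a linear term with independent $N(0,\theta^2)$ coefficients. Let $L$ and $\Delta$ be known bounds on the combined Lipschitz constant and the expected initial optimality gap, and put $\kappa=\Delta L^{1/2}\theta^{-3/2}$. We give a randomized nonmonotone trust-region method that, with any fixed probability less than one, comes within $\varepsilon$ of a strict local minimizer of the perturbed $\ell_1$-penalty function in $O(1+n^3\kappa^4+\log\log(1/\varepsilon))$ evaluations. No constraint qualification, complementarity condition or second-order condition is assumed. Given a feasible starting point and randomly relaxed constraints, a polynomial bound also holds for the nonlinear program itself. The subproblems must be solved globally, so these are not bounds on arithmetic work.

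The exponent 4 is optimal. Even for unconstrained problems of dimension $\kappa^{o(1)}$, every randomized method needs $\kappa^{4-o(1)}$ evaluations. If the Hessian is polynomially bounded but its Lipschitz constant is not, then $2^{\Omega(\sqrt n)}$ evaluations may be needed.

**Keywords:** Nonlinear programming, $\ell_1$-penalty function, nonmonotone methods, smoothed analysis, evaluation complexity, lower bounds

**AMS classification:** 49M37, 65K05, 68Q25, 90C26, 90C30, 90C60.

## 1. Introduction

Gould and Robinson [13] analyzed a nonmonotone second derivative SQP method based on the $\ell_1$-penalty function. We study the perturbed penalty problem

$$(\ell_1\text{-}\sigma)\qquad \underset{x\in X}{\text{minimize}}\;\;\phi(x;a,b)=f(x)-a^Tx+\sigma\|[c(x)+b]^-\|_1$$

and the associated nonlinear program

$$(\mathrm{NP})\qquad \underset{x\in X}{\text{minimize}}\;\;f(x)-a^Tx\quad\text{subject to}\quad c(x)+b\ge0 .$$

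Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, $\sigma>0$, and $[v]^-=\min(0,v)$ componentwise. The known closed set $X\subseteq\mathbb R^n$ contains any constraints that are to be kept explicit. We call $a$ the *tilt*.

Theorems 4.1 and 4.2 of [13] give fast convergence near a minimizer that satisfies the *strong second-order sufficient conditions*, namely linear independence of the active gradients, strict complementarity and second-order sufficiency. Such hypotheses are usually justified by their validity for almost all $(a,b)$; see Spingarn and Rockafellar [17] and, for semi-algebraic problems, [10]. This leaves two questions. How large is the region of fast convergence for a typical perturbation, and how many evaluations are needed to reach it?

Worst-case analysis does not answer them. It gives evaluation bounds that are powers of the inverse accuracy, for points that only approximately satisfy necessary conditions [6, 15]. In terms of arithmetic work, even for quadratic programs, it is NP-hard to find a local minimizer [1] and CLS-complete to find a KKT point [12].

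We use the smoothed analysis of Spielman and Teng [16], in which $f$ and $c$ are arbitrary and the perturbation is random. In continuous optimization this approach has been applied to structured problems such as low-rank semidefinite programs [7], and recently to general objectives perturbed by a random Wishart quadratic [8]. We know of no published bound of the kind below for general nonconvex problems.

Let $a\sim N(0,\theta^2I)$, let $L$ be a Lipschitz constant for the second derivatives, and let $\Delta$ bound the expected initial gap. Our results are expressed through the scale-invariant quantity

$$\kappa=\Delta L^{1/2}\theta^{-3/2}. \tag{1.1}$$

For unconstrained problems, $\kappa$ is the order of the optimal worst-case cost of reducing the gradient to size $\theta$ [5, 15]. We show that the smoothed cost of finding an actual local minimizer is its fourth power.

- With any fixed probability less than one, $O(1+n^3\kappa^4)$ evaluations bring a method with globally solved subproblems to a region where it converges with R-order $3/2$ to a strict local minimizer of $(\ell_1\text{-}\sigma)$ (Theorem 3.1). Nothing is assumed about the geometry of the constraints.
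- If $c(x_0)\ge0$ and $b$ is uniform on a cube $[0,\omega]^m$, then a polynomially large $\sigma$ suffices for the same conclusion to hold for (NP) (Theorem 3.2).
- No method has a bound of the form $\mathrm{poly}(n)\,\kappa^{\alpha}$ with $\alpha<4$, even for unconstrained problems and with derivatives of all orders (Theorem 4.1).
- No polynomial bound is possible if $L$ is replaced by a bound on the Hessian itself (Theorem 4.2).

The method moves the tilt along a random walk that ends at its true value. Random walks of linear terms are used for other purposes in stochastic localization [11] and online prediction [9]. Our growth estimate is a continuous relative of the isolation lemmas of discrete optimization [4], and its proof uses the classical covering argument for maximal ergodic inequalities. Convergence of order $3/2$ with quadratic constraint models under quadratic growth is due to Anitescu [2].

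The lower bound uses the chain technique of Carmon et al. [5]. Chains that retain negative curvature until their last link appear in Arjevani et al. [3]. Those constructions use a new direction for every link, so their dimension is at least their length, and they cannot exclude any bound containing a factor $n$. We reuse coordinates by nesting chains like the digits of a counter, a device familiar from discrete local search (see, for example, [14]).

Section 2 analyzes one step of the random walk. Section 3 proves the upper bounds, and Section 4, which may be read independently, proves the lower bounds.

### 1.1. Notation and definitions

The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $\mathcal B(x,r)$ is the closed ball of radius $r$ about $x$. One *evaluation* supplies the values, gradients and Hessians of $f$ and every $c_i$ at one point. We allow $m=0$.

**Assumption 1.1.** *The set $X$ is closed and contains $x_0$. The functions $f,c_1,\dots,c_m$ have Lipschitz continuous Hessians on $\mathbb R^n$ with constants $L_0,L_1,\dots,L_m$. The number $L>0$ satisfies $L\ge L_0+\sigma\sum_{i=1}^mL_i$.*

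Let $M_x(z;a,b)$ be obtained from $\phi(z;a,b)$ by replacing $f$ and each $c_i$ with its second-order Taylor polynomial at $x$. Assumption 1.1 gives

$$|M_x(z;a,b)-\phi(z;a,b)|\le \tfrac16L\|z-x\|^3 . \tag{1.2}$$

**Definition 1.1. (Capture)** *Given $r>0$ and $(a,b)$, we say that $x\in X$ captures $x^*\in X$ if $\|x^*-x\|<r/2$ and*

$$\phi(z;a,b)\ge\phi(x^*;a,b)+6Lr\|z-x^*\|^2\quad\text{for all } z\in X\cap\mathcal B(x,r).$$

A captured point is a strict local minimizer of $(\ell_1\text{-}\sigma)$.

### 1.2. Algorithm overview

Given $\theta,\Delta>0$ and a failure probability $p\in(0,1)$, define

$$r=\min\left\{\Big(\frac\Delta L\Big)^{1/3},\ \frac{p^4\theta^2}{10^5\,nL\Delta}\right\},\qquad K=\Big\lceil\frac{\Delta}{Lr^3}\Big\rceil,\qquad \delta=\frac{50Lr^2}{p}. \tag{1.3}$$

These values satisfy

$$\frac\Delta K\le Lr^3\le\frac{2\Delta}K,\qquad K\delta^2\le\frac{p^2\theta^2}{20n},\qquad K=O\big(1+n^3\kappa^4p^{-12}\big). \tag{1.4}$$

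**Algorithm 1.1.** Nonmonotone method with a moving tilt.

Input: $x_0$, the parameters (1.3), and $\eta\ge0$.

1. Independently draw $k\in\{0,\dots,K-1\}$, $t\in[0,\frac12]$ and $u\in[0,1]$ uniformly, and $\xi_0,\dots,\xi_{K-1}\sim N(0,I)$.
2. Set $a_k\leftarrow a-\delta\sqrt t\,\xi_k$ and $b_k\leftarrow b-u\eta e$. For $j=k-1,\dots,0$, set $a_j\leftarrow a_{j+1}-\delta\xi_j$ and $b_j\leftarrow b_{j+1}-\eta e$.
3. [global phase] For $j=0,\dots,k-1$, let $x_{j+1}$ minimize $M_{x_j}(\cdot\,;a_{j+1},b_{j+1})$ over $X\cap\mathcal B(x_j,r)$.
4. [local phase] Set $z_0\leftarrow x_k$ and $r_0\leftarrow r$. For $i=0,1,\dots$, let $z_{i+1}$ minimize $M_{z_i}(\cdot\,;a,b)$ over $X\cap\mathcal B(z_i,r_i)$, and set $r_{i+1}\leftarrow\frac14r_i\sqrt{r_i/r}$.

Each iteration uses one evaluation, and every step is accepted. Only the differences $a_j-a$ and $b_j-b$ are needed, so the method requires access only to the perturbed problem.

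All subproblem minimizers are global, with ties broken by a fixed measurable rule. If $m=0$ and $X=\mathbb R^n$, the subproblem is the classical trust-region subproblem. In general it is NP-hard. As is customary in evaluation complexity [6], we do not count its cost.

## 2. One step of the random walk

The optimal value of a tilted problem is concave in the tilt, so it decreases on average along a random walk. Our first result shows that it decreases quickly wherever quadratic growth is weak. Let $W_t$ be standard Brownian motion in $\mathbb R^n$.

**Lemma 2.1.** *Let $\chi$ be continuous on a nonempty compact set $D$ of diameter at most $2r$, and let $V(a)=\min_{z\in D}(\chi(z)-a^Tz)$. Let $0<8\gamma r\le\delta$. Call $a$ regular if there is $x\in D$ such that*

$$\chi(z)-a^Tz\ge V(a)+\gamma\|z-x\|^2\quad\text{for all }z\in D.$$

*If $t$ is uniform on $[0,\frac12]$ and independent of $W$, then for every $\bar a$,*

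$$\Pr(\bar a+\delta W_t\text{ is not regular})\le\frac{30\gamma}{\delta^2}\,G_0,\qquad G_0=V(\bar a)-\mathbb EV(\bar a+\delta W_1).$$

*Proof.* For $h>0$, let $\Gamma_h(a)=V(a)-\mathbb EV(a+\sqrt h\,\xi)$, where $\xi\sim N(0,I)$. Since $V$ is concave and Lipschitz, $\Gamma_h$ is nonnegative and continuous.

Suppose that $a$ is not regular, and let $x$ be a minimizer for $a$. There is $z\in D$ with $d=\|z-x\|>0$ and $\chi(z)-a^Tz<V(a)+\gamma d^2$. Using $x$ and $z$ as candidates gives

$$V(a+\sqrt h\,\xi)\le V(a)-\sqrt h\,\xi^Tx-\max\{0,\ \sqrt h\,\xi^T(z-x)-\gamma d^2\}.$$

Since $8\gamma^2d^2\le\delta^2/2$, some number $h=h_\ell=2^{-\ell}\delta^2$ with $\ell\ge1$ lies in $[4\gamma^2d^2,8\gamma^2d^2]$. For this $h$ and a standard normal scalar $Z$,

$$\Gamma_h(a)\ge\sqrt h\,d\;\mathbb E\max\{0,Z-\tfrac12\}\ge0.197\sqrt h\,d\ge\frac h{15\gamma}.$$

Every nonregular point therefore belongs to one of the increasing closed sets

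$$E_N=\{a:\ \Gamma_{h_\ell}(a)\ge h_\ell/(15\gamma)\text{ for some }1\le\ell\le N\}.$$

Fix $N$ and an integer $Q\ge N$. Put $y_i=\bar a+\delta W_{i2^{-Q}}$ and $\pi_i=\Gamma_{h_Q}(y_i)\ge0$. By telescoping, $\mathbb E\sum_{0\le i<2^Q}\pi_i=G_0$.

Scan the indices $0\le i<2^{Q-1}$ in order. If $y_i\in E_N$ and $i$ has not yet been covered, take the least $\ell$ that witnesses membership, and cover the block of $2^{Q-\ell}$ consecutive indices starting at $i$. The blocks are disjoint and lie in $\{0,\dots,2^Q-1\}$.

Whether a block starts at $i$, and its length, are determined by $y_0,\dots,y_i$. Given these, the expected sum of the $\pi_j$ over the block is $\Gamma_{h_\ell}(y_i)$, which is at least $h_Q/(15\gamma)$ times the length of the block. Hence

$$2^{-Q}\sum_{0\le i<2^{Q-1}}\Pr(y_i\in E_N)\le15\gamma G_0/\delta^2 .$$

The function $t\mapsto\Pr(\bar a+\delta W_t\in E_N)$ is bounded, and is continuous for $t>0$. As $Q\to\infty$, the left-hand side thus tends to its integral over $[0,\frac12]$. Multiplying by two and letting $N\to\infty$ completes the proof. □

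We next show that one quantity, the expected decrease available within the trust region, controls every way in which a step can fail.

**Lemma 2.2.** *Let Assumption 1.1 and (1.3) hold. Fix $\bar x\in X$, $\bar a$ and $\bar b$, and put*

$$D=X\cap\mathcal B(\bar x,r),\qquad V(a,b)=\min_{z\in D}\phi(z;a,b),$$

$$G=\phi(\bar x;\bar a,\bar b)-\mathbb EV(\bar a+\delta W_1,\bar b+\eta e).$$

*Let $a=\bar a+\delta W_t$ and $b=\bar b+u\eta e$, where $t\in[0,\frac12]$ and $u\in[0,1]$ are uniform and $t$, $u$, $W$ are independent. Then*

(i) *the probability that $\bar x$ captures no point is at most $\big(180Lr/\delta^2+8/(\delta r)\big)G$; and*

(ii) *if $\eta>0$, the probability that some minimizer of $\phi(\cdot\,;a,b)$ on $D$ violates $c+b\ge0$ is at most $G/(\sigma\eta)$.*

*Proof.* Write $a'=\bar a+\delta W_1$. Both $\phi$ and $V$ are nonincreasing in $b$, and $\phi$ is affine in $a$. Thus, for each fixed $u$,

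$$V(\bar a,b)-\mathbb EV(a',b)\ \le\ \mathbb E\big[\phi(\bar x;a',b)-V(a',b)\big]\ \le\ G. \tag{2.1}$$

The choice $\gamma=6Lr$ satisfies $8\gamma r\le\delta$. By Lemma 2.1 and (2.1), the growth inequality of Definition 1.1 holds at a minimizer on $D$, except with probability at most $180LrG/\delta^2$.

Now condition on $t$, $u$ and $W_t$, and suppose that some minimizer $x$ satisfies $\|x-\bar x\|\ge r/2$. Since $\phi(x;a,b)\le\phi(\bar x;a,b)$,

$$\phi(\bar x;a',b)-V(a',b)\ge\max\{0,(a'-a)^T(x-\bar x)\}.$$

The conditional expectation of the right-hand side is at least $(\delta/\sqrt2)(r/2)/\sqrt{2\pi}\ge\delta r/8$. The left-hand side is always nonnegative. By (2.1), such a minimizer therefore exists with probability at most $8G/(\delta r)$. This proves (i).

For (ii), fix $a$. The function $\beta\mapsto V(a,\bar b+\beta e)$ is Lipschitz and nonincreasing. Wherever it is differentiable and some minimizer is infeasible, its derivative is at most $-\sigma$. The set of such $\beta\in[0,\eta]$ thus has measure at most

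$$\big(V(a,\bar b)-V(a,\bar b+\eta e)\big)/\sigma .$$

We have $\mathbb EV(a,\bar b)\le\phi(\bar x;\bar a,\bar b)$, and concavity gives $\mathbb EV(a,\bar b+\eta e)\ge\mathbb EV(a',\bar b+\eta e)$. Taking expectations and dividing by $\eta$ proves (ii). □

## 3. Upper bounds

### 3.1. The local phase

**Lemma 3.1.** *Let Assumption 1.1 hold, and suppose that $x_k$ captures $x^*$. Then*

$$\|z_i-x^*\|\le r_i\le r\,4^{-(3/2)^{i-1}}\quad\text{for all }i\ge1 .$$

*Proof.* The second inequality follows from the update for $r_i$. Assume that $\|z_i-x^*\|\le r_i$, which is true for $i=0$. Then $\mathcal B(z_i,r_i)\subseteq\mathcal B(x_k,r)$. This is trivial for $i=0$, and otherwise follows from $r_i\le r/4$ and $\|x^*-x_k\|<r/2$.

Since $x^*$ is feasible for the subproblem, (1.2) and Definition 1.1 give

$$6Lr\|z_{i+1}-x^*\|^2\le\phi(z_{i+1};a,b)-\phi(x^*;a,b)\le\tfrac13Lr_i^3 .$$

Hence $\|z_{i+1}-x^*\|\le r_{i+1}$. □

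### 3.2. The global phase

Algorithm 1.1 builds its walk backwards from $(a,b)$. We first analyze a *forward experiment*, and then show that the two have nearly the same law.

Let $\Xi$ denote all the random choices in Step 1. In the forward experiment, draw $a_0\sim N(0,(\theta^2-K\delta^2)I)$ and a bounded vector $b_0$, independently of each other and of $\Xi$. For $0\le j<K$, set

$$a_{j+1}=a_j+\delta\xi_j,\qquad b_{j+1}=b_j+\eta e,$$

and compute $x_{j+1}$ as in Step 3. Finally, *define* $a=a_k+\delta\sqrt t\,\xi_k$ and $b=b_k+u\eta e$. Note that $a_K\sim N(0,\theta^2I)$, and that $x_k$ is the same function of $(a,b,\Xi)$ as it is in Algorithm 1.1.

**Lemma 3.2.** *Let Assumption 1.1 and (1.3) hold. Suppose that, in the forward experiment,*

$$\mathbb E\phi(x_0;a_0,b_0)-\mathbb E\inf_{x\in X}\phi(x;a_K,b_K)\le\Delta . \tag{3.1}$$

*Then $x_k$ captures no point with probability at most $p/3$. If $\eta>0$, it captures a point violating $c+b\ge0$ with probability at most $2\Delta/(\sigma K\eta)$.*

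*Proof.* Let $G_j$ be the quantity $G$ of Lemma 2.2 at $(x_j,a_j,b_j)$, and let $U_j=\mathbb E\phi(x_j;a_j,b_j)$. These expectations are finite because $\|x_j-x_0\|\le jr$.

By (1.2), $x_{j+1}$ minimizes $\phi(\cdot\,;a_{j+1},b_{j+1})$ over the trust region to within $Lr^3/3$. Therefore $\mathbb EG_j\le U_j-U_{j+1}+Lr^3/3$. Averaging over $j$ and using (3.1) and (1.4), we obtain

$$\mathbb EG_k\le\frac\Delta K+\frac{Lr^3}3\le\min\Big\{\frac{4Lr^3}3,\ \frac{2\Delta}K\Big\}.$$

Conditionally on $k$ and $(x_k,a_k,b_k)$, the pair $(a,b)$ has the law required by Lemma 2.2. Part (i) of that lemma bounds the first probability by

$$\Big(\frac{180Lr}{\delta^2}+\frac8{\delta r}\Big)\frac{4Lr^3}3=\frac{240p^2}{2500}+\frac{32p}{150}\le\frac p3 .$$

Part (ii) gives the second bound. □

**Lemma 3.3.** *In the forward experiment, the total variation distance between $N(0,\theta^2I)$ and the conditional law of $a$ given $\Xi$ has expectation at most $p/5$.*

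*Proof.* Put $\tau^2=\theta^2-K\delta^2\ge19\theta^2/20$. The conditional law is $N(s,\tau^2I)$, where $s$ depends only on $\Xi$ and, by (1.4),

$$\mathbb E\|s\|\le\delta\sqrt{nK}\le p\theta/\sqrt{20}.$$

The distance between $N(s,\tau^2I)$ and $N(0,\tau^2I)$ is at most $\|s\|/(\tau\sqrt{2\pi})$, whose expectation is at most $p/\sqrt{38\pi}\le p/10$.

The law $N(0,\theta^2I)$ is a mixture of the laws $N(s',\tau^2I)$ with $s'\sim N(0,K\delta^2I)$. By the same estimate, it is also within $p/10$ of $N(0,\tau^2I)$. □

**Theorem 3.1. (Smoothed complexity of the penalty problem)** *Let Assumption 1.1 hold. Let $b$ be fixed and $a\sim N(0,\theta^2I)$, and suppose that*

$$\mathbb E\Big[\phi(x_0;a,b)-\inf_{x\in X}\phi(x;a,b)\Big]\le\Delta . \tag{3.2}$$

*Apply Algorithm 1.1 with $\eta=0$. With probability at least $1-p$ over $a$ and the choices of the algorithm, $x_k$ captures a strict local minimizer $x^*$ of $(\ell_1\text{-}\sigma)$. In that event, for every $\varepsilon>0$, the algorithm produces a point within $\varepsilon$ of $x^*$ after*

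$$O\Big(1+\frac{n^3}{p^{12}}\cdot\frac{L^2\Delta^4}{\theta^6}+\log\log\big(4+r/\varepsilon\big)\Big) \tag{3.3}$$

*evaluations. The implied constant is absolute.*

*Proof.* Take $b_0=b$ in the forward experiment. Then (3.1) follows from (3.2), since $\mathbb Ea_0=0$ and $a_K\sim N(0,\theta^2I)$.

Capture is an event determined by $(a,b,\Xi)$. By Lemma 3.3, its probabilities in the forward experiment and in the actual run differ by at most $p/5$. By Lemma 3.2, the actual failure probability is at most $p/3+p/5<p$. The count (3.3) follows from (1.4) and Lemma 3.1. □

When $\eta=0$, the proof uses only the continuity of $\phi$ and the estimate (1.2). Theorem 3.1 therefore remains valid, with $L$ adjusted accordingly, if the $\ell_1$ term is replaced by any Lipschitz function of $c(x)$, convex or not.

### 3.3. Choosing the penalty parameter

Without a constraint qualification, no finite penalty parameter need be exact. We overcome this by relaxing the constraints steadily during the global phase. At an infeasible minimizer, relaxation lowers the merit function at a rate of at least $\sigma$, and the total decrease available is only $\Delta$.

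**Theorem 3.2. (Smoothed complexity of the nonlinear program)** *Let $m\ge1$ and $c(x_0)\ge0$. Let $a\sim N(0,\theta^2I)$, and let $b$ be independent of $a$ and uniform on $[0,\omega]^m$, where $\omega>0$. Suppose that*

$$f(x_0)-\mathbb E\inf_{x\in X}\big(f(x)-a^Tx\big)\le\Delta,$$

*and that Assumption 1.1 holds with $\sigma=64m\Delta/(p^2\omega)$. Apply Algorithm 1.1 with $\eta=p\omega/(8mK)$. Then, with probability at least $1-p$,*

(i) *$x_k$ captures a strict local minimizer $x^*$ of* (NP)*, and a point within $\varepsilon$ of $x^*$ is produced within the number of evaluations (3.3); and*

(ii) *if $x^*$ is interior to $X$, it satisfies the strong second-order sufficient conditions with a multiplier $y^*\in[0,\sigma]^m$.*

*Proof.* Take $b_0$ uniform on $[0,\omega]^m$ in the forward experiment. The penalty term is nonnegative and vanishes at $(x_0,b_0)$, so (3.1) holds. By Lemma 3.2, a feasible point is captured except with probability at most $p/3+p/4$.

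Given $\Xi$, the vector $b$ is independent of $a$ and is uniform on the cube translated by $(k+u)\eta e$. Its total variation distance from the original law is at most $mK\eta/\omega=p/8$. Together with Lemma 3.3, this bounds the actual failure probability by $p/3+p/4+p/5+p/8<p$. On feasible points $\phi$ equals the objective of (NP), so (i) follows.

For (ii), an interior feasible local minimizer of the $\ell_1$-penalty function is a KKT point with a multiplier $y^*\in[0,\sigma]^m$. For each $\mathcal A\subseteq\{1,\dots,m\}$, let $J_{\mathcal A}$ be the Jacobian of $c_{\mathcal A}$, and consider the $C^1$ map

$$\Psi_{\mathcal A}(x,y)=\big(\nabla f(x)-J_{\mathcal A}(x)^Ty,\ -c_{\mathcal A}(x)\big)$$

of $\mathbb R^{n+|\mathcal A|}$ into itself. Its critical values form a null set by Sard's theorem, and it maps each hyperplane $y_i=0$ to a null set. Almost surely $(a,b_{\mathcal A})$ avoids these sets for every $\mathcal A$.

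If $\mathcal A$ is the active set at $x^*$, then $\Psi_{\mathcal A}(x^*,y^*_{\mathcal A})=(a,b_{\mathcal A})$. Hence $y^*_{\mathcal A}>0$ and the KKT matrix is nonsingular. It follows that $J_{\mathcal A}(x^*)$ has full row rank and that the reduced Hessian of the Lagrangian is nonsingular. The second-order necessary condition then makes the reduced Hessian positive definite. □

Part (ii) is the classical genericity argument; compare [17]. Part (i) is what makes it quantitative.

## 4. Lower bounds

We now take $m=0$, $X=\mathbb R^n$ and $x_0=0$. An *algorithm* is any randomized adaptive procedure that queries points and finally outputs a point. It may know $a$, and each evaluation supplies the derivatives of $f$ of all orders.

A tilt does not change the Hessian. We therefore construct a function whose Hessian has a negative eigenvalue everywhere outside a region that is hard to find. The function is $\frac12\|x\|^2$ plus a bounded term, which keeps the gap under control after tilting.

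Fix integers $B\ge2$ and $N\ge1$, and for $1\le\ell\le N$ put

$$q=\lceil700N\ln B\rceil,\qquad n=qBN,\qquad R_\ell=(64B)^{(\ell-1)/2},\qquad\lambda_\ell=qR_\ell^2 .$$

Let $S$ be a fixed nondecreasing $C^\infty$ function with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'\le2$.

### 4.1. A nested chain

We define *chains* recursively. A chain is a smooth function of scalar variables, together with a distinguished *exit*. The chain of level $0$ has no variables, has value $0$, and has the constant $1$ as its exit.

A chain $G$ of level $\ell\ge1$ is built from $B$ chains $G_1,\dots,G_B$ of level $\ell-1$ on disjoint sets of variables, with exits $w_1,\dots,w_B$, and from $B$ new variables $v_1,\dots,v_B$. Set $P_{B+1}=0$ and, for $i=B,\dots,1$,

$$\begin{aligned}o_i&=1-\big(1-S(w_i)\big)\big(1-S(v_i)\big),\\ P_i&=-\lambda_\ell(v_i+6)\,o_i+\big(1-S(v_i-1)\big)G_i+S(v_i-1)\,P_{i+1}.\end{aligned} \tag{4.1}$$

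Then $G=P_1$, and its exit is $v_B$. Informally, completing $G_i$ creates a slope in $v_i$. Following that slope switches $G_i$ off and switches $G_{i+1}$ on.

We say that $v_i$ has *type* $(\ell,i)$. We order the variables of $G$ by listing those of $G_1$, then $v_1$, then those of $G_2$, then $v_2$, and so on. The exit comes last.

**Lemma 4.1.** *Let $G$ be a chain of level $\ell\ge1$, and consider a point at which all variables lie in $[-6,9]$.*

(i) *We have $-16B\lambda_\ell\le G\le0$.*

(ii) *If the exit is less than $3$, there is a variable $v$, of some type $(\ell',i)$, such that $v<3$ and $\partial G/\partial v\le-\lambda_{\ell'}/2$. Moreover, near the point, $G$ depends on no other variable of that type.*

(iii) *If the $j$th variable and all later ones are negative, then $G$ is unchanged when those after the $j$th are replaced by any negative numbers.*

*Proof.* We use induction on $\ell$. Since $\lambda_\ell=64B\lambda_{\ell-1}$, we may assume that $-\lambda_\ell/4\le G_i\le0$. This is trivially true for $\ell=1$.

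For (i), equation (4.1) gives $-15\lambda_\ell+\min(G_i,P_{i+1})\le P_i\le0$, by downward induction on $i$. Hence $G\ge-15B\lambda_\ell-\lambda_\ell/4$.

For (ii), let $i$ be the first index with $v_i<3$. Near the point,

$$G=-\lambda_\ell\sum_{i'<i}(v_{i'}+6)+P_i .$$

Suppose first that $v_i\ge1$ or $w_i\ge1$, as is always the case when $\ell=1$. Then $o_i=1$. Since $o_i$ is nondecreasing in $v_i$,

$$\frac{\partial G}{\partial v_i}\le-\lambda_\ell+S'(v_i-1)(P_{i+1}-G_i)\le-\frac{\lambda_\ell}2 .$$

No other variable of $G$ has type $(\ell,i)$, so we take $v=v_i$.

Otherwise $v_i<1$ and $w_i<1$, and near the point

$$P_i=G_i-\lambda_\ell(v_i+6)\,o_i .$$

Take the variable $v$ supplied by the induction hypothesis for $G_i$. The additional term involves only $v_i$ and $w_i$, and it is nonincreasing in $w_i$. Also, $w_i$ is the only variable of its type in $G_i$. The required properties therefore pass from $G_i$ to $G$, whether or not $v=w_i$.

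For (iii), choose $i$ so that the $j$th variable is either $v_i$ or a variable of $G_i$. Then $v_i<0$ both before and after the replacement, and so

$$P_i=G_i-\lambda_\ell(v_i+6)S(w_i).$$

The value of $G$ is determined by $P_i$ and by variables preceding the $j$th. If the $j$th variable is $v_i$, this formula for $P_i$ contains no replaced variable. Otherwise $w_i<0$ before and after the replacement, so $P_i=G_i$ and the induction hypothesis applies. □

### 4.2. The objective function

Extend $60(s-\frac12)^2-6$ periodically from $[0,1]$, and convolve it with a smooth probability density supported in $[-0.01,0.01]$. The resulting $C^\infty$ function $\psi$ has period one and satisfies

$$-6\le\psi\le9,\qquad|\psi'|\le60,\qquad\int_0^1\psi=-1,\qquad\psi''(s)=120\ \text{ whenever }\psi(s)\le4. \tag{4.2}$$

The last property holds because $\psi''=120$ on $[0.01,0.99]$, while $\psi\ge60(0.48)^2-6>4$ within $0.01$ of an integer.

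Let $G$ be the chain of level $N$. It has $T$ variables, where $B^N\le T\le2B^N$. Divide the $n$ coordinates into $BN$ blocks of size $q$, one block for each type. If the $j$th variable has type $(\ell,i)$ with block $I$, define

$$u_j(x)=\frac1q\sum_{\nu\in I}\psi\Big(\frac{x_\nu}{R_\ell}-\zeta_{j\nu}\Big),$$

where the *phases* $\zeta_{j\nu}$ are independent and uniform on $[0,1]$. Variables of the same type thus share coordinates but have independent phases. Set

$$f(x)=\tfrac12\|x\|^2+G\big(u_1(x),\dots,u_T(x)\big). \tag{4.3}$$

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, with $\Lambda=C_0B^3$, the following hold for every choice of phases.*

(i) *If $u_T(x)<3$, then $\nabla^2f(x)$ has an eigenvalue at most $-59$.*

(ii) *We have $\|\nabla^2f\|\le1+8Nq\Lambda^2$, and $\nabla^2f$ is Lipschitz continuous with constant $40Nq\Lambda^3$.*

*Proof.* For (i), let $u_j$ be the variable given by Lemma 4.1(ii), and let $\ell$ be its level. Since $u_j(x)<3$ and $\psi\ge-6$, more than $q/10\ge2$ terms in the sum defining $u_j(x)$ are at most $4$.

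Choose a unit vector $d$ that is supported on two of the corresponding coordinates and is orthogonal to $\nabla u_j(x)$. Moving along $d$ changes only variables of the same type as $u_j$, and locally $G$ depends on none of these except $u_j$. The chain rule and (4.2) give

$$d^T\nabla^2f(x)\,d=1+\frac{\partial G}{\partial u_j}\cdot\frac{120}{qR_\ell^2}\le1-60 .$$

For (ii), regard each chain as a function of $x$. Expanding (4.1) writes a chain of level $\ell$ as $h+\sum_i\mu_iG_i$, where

$$\mu_i=\big(1-S(v_i-1)\big)\prod_{i'<i}S(v_{i'}-1),\qquad h=-\lambda_\ell\sum_i(v_i+6)\,o_i\prod_{i'<i}S(v_{i'}-1).$$

Here $\mu_i\ge0$ and $\sum_i\mu_i\le1$.

The variables in $h$ and $\mu_i$ have period $R_\ell$ or $R_\ell/(8\sqrt B)$. For $s=1,2,3$, the $s$th derivative of each factor therefore has norm at most $(C\sqrt B/R_\ell)^s$, where $C$ is absolute. Each product has at most $B+1$ factors. All of them lie in $[0,1]$, except for $v_i+6\in[0,15]$. For a suitable $C_0$, Leibniz's rule gives

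$$\sum_i\|\nabla^s\mu_i\|\le(\Lambda/R_\ell)^s,\qquad\|\nabla^sh\|\le\lambda_\ell(\Lambda/R_\ell)^s\qquad(s=1,2,3).$$

Let $A_s(\ell)$ be the supremum of the norm of the $s$th derivative over all chains of level $\ell$. Then $A_s(0)=0$ and $A_0(\ell-1)\le\lambda_\ell$. For $s=1,2,3$,

$$A_s(\ell)\le A_s(\ell-1)+\lambda_\ell\Big(\frac\Lambda{R_\ell}\Big)^s+\sum_{s'=1}^s\binom s{s'}\Big(\frac\Lambda{R_\ell}\Big)^{s'}A_{s-s'}(\ell-1).$$

The coefficient of $A_s(\ell-1)$ is one because $\sum_i\mu_i\le1$.

Recall that $R_1=1$ and $R_{\ell+1}\ge11R_\ell$. For $s=1$, the increment at level $\ell$ is at most $2q\Lambda R_\ell$, so $A_1(\ell)\le3q\Lambda R_\ell$. For $s=2$ it is at most $8q\Lambda^2$, so $A_2(\ell)\le8Nq\Lambda^2$. For $s=3$ it is at most $35Nq\Lambda^3/R_\ell$, so $A_3(N)\le40Nq\Lambda^3$. □

The next result shows that, with high probability, each evaluation reveals the phases of at most one new variable.

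**Lemma 4.3.** *Fix any $a\in\mathbb R^n$ and any algorithm that makes fewer than $B^N$ evaluations. With probability at least $3/4$ over the phases and the choices of the algorithm, its output is at distance at least $\sqrt{\lambda_N}/20$ from every local minimizer of $f(x)-a^Tx$.*

*Proof.* We may assume that there are exactly $T-1$ queries $x^1,\dots,x^{T-1}$, and we call the output $x^T$. Let $f_j$ be obtained from (4.3) by replacing $u_{j+1},\dots,u_T$ with the constant $-1$. By Lemma 4.1(iii), $f=f_j$ in a neighborhood of any point at which $u_j,\dots,u_T$ are all negative.

Consider an auxiliary run in which the $j$th query is answered using $f_j$. In this run, $x^j$ is independent of the phases of $u_j,\dots,u_T$. For $i\ge j$, conditionally on $x^j$, the value $u_i(x^j)$ is an average of $q$ independent variables in $[-6,9]$ with mean $-1$. Hoeffding's inequality gives

$$\Pr\big(u_i(x^j)\ge0\big)\le\exp(-2q/225).$$

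Since $T^2\exp(-2q/225)\le4B^{-4N}\le\frac14$, all these values are negative with probability at least $3/4$. In that event, induction on $j$ shows that the auxiliary run coincides with the true run. In particular, $u_T(x^T)<0$.

By Lemma 4.2(i), every local minimizer $x^*$ satisfies $u_T(x^*)\ge3$. The result follows because $\|\nabla u_T\|\le60/(R_N\sqrt q)=60/\sqrt{\lambda_N}$. □

### 4.3. Sharpness of the upper bound

For the function (4.3), choose

$$\bar\theta^{\,2}=16B\lambda_N,\qquad\bar\Delta=n\bar\theta^{\,2},\qquad\bar L=40Nq\Lambda^3. \tag{4.4}$$

Lemma 4.1(i) gives $f(0)\le0$ and $f(x)-a^Tx\ge-\frac12\|a\|^2-\bar\theta^{\,2}$. The gap condition (3.2) therefore holds with $\theta=\bar\theta$ and $\Delta=\bar\Delta$. The distance in Lemma 4.3 satisfies

$$\frac{\sqrt{\lambda_N}}{20}=\frac{\bar\theta}{80\sqrt B}\ge\frac{\bar\theta}n=\frac{\bar\Delta}{n^2\bar\theta}. \tag{4.5}$$

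**Theorem 4.1. (The exponent 4 is optimal)** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $L,\Delta,\theta>0$ satisfy $\kappa\ge\kappa_0$, and put $E=\exp(C\sqrt{\ln\kappa})$. There is a dimension $n\le E$ such that, for every algorithm making at most $\kappa^4/E$ evaluations, some $f\in C^\infty(\mathbb R^n)$ satisfies the following.*

(i) *The Hessian of $f$ is $L$-Lipschitz, and (3.2) holds.*

(ii) *With probability at least $3/4$ over $a\sim N(0,\theta^2I)$ and the choices of the algorithm, the output is at distance at least $\Delta/(\theta E)$ from every local minimizer of $f(x)-a^Tx$.*

*Proof.* Take $B=2^N$, and let $\kappa_N$ be the value of (1.1) for the parameters (4.4). Both $n$ and $\bar L$ are $2^{O(N)}$, and

$$2^{N^2}\le\kappa_N^4=\bar L^2n^4\bar\theta^{\,2}\le2^{N^2+O(N)} .$$

Choose the largest $N$ with $\kappa_N\le\kappa$. Then $N=O(\sqrt{\ln\kappa})$ and $\kappa/\kappa_N\le2^{O(N)}$. Hence $B^N=2^{N^2}\ge\kappa^42^{-O(N)}$.

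Replacing $f(x)$ with $\alpha f(x/\beta)$ multiplies $(\bar L,\bar\Delta,\bar\theta)$ by $(\alpha/\beta^3,\alpha,\alpha/\beta)$ and multiplies distances by $\beta$. Choose $\alpha,\beta>0$ so that $\bar L$ and $\bar\theta$ become $L$ and $\theta$. Since (1.1) is invariant under this scaling, $\bar\Delta$ becomes $\Delta\kappa_N/\kappa\le\Delta$. By (4.5), the distance in Lemma 4.3 becomes at least $2^{-O(N)}\Delta/\theta$.

For a sufficiently large $C$, Lemma 4.3 now gives (ii) for each $a$ when the phases are random. Averaging over $a$ and then fixing a suitable choice of phases completes the proof. □

The same construction with $B=2$ shows that a bound on the second derivatives cannot replace a bound on their Lipschitz constant.

**Theorem 4.2. (Bounded Hessians do not suffice)** *There are absolute constants $C,C'>0$ such that the following holds for infinitely many $n$. For every algorithm making at most $2^{C'\sqrt n}$ evaluations, there is $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f\|\le Cn$ that satisfies (3.2) with $\theta=1$ and $\Delta=n$, and for which the output is, with probability at least $3/4$, at distance at least $1/n$ from every local minimizer of $f(x)-a^Tx$.*

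*Proof.* Take $B=2$. Then $n=2qN=\Theta(N^2)$, and Lemma 4.2(ii) gives $\|\nabla^2f\|=O(n)$. Replace $f(x)$ with $f(\bar\theta x)/\bar\theta^{\,2}$. This preserves the Hessian bound and changes $(\bar\theta,\bar\Delta)$ to $(1,n)$. Apply Lemma 4.3 and (4.5), and average as in the previous proof. □

## 5. Conclusions and future work

For problems with Lipschitz continuous second derivatives, a Gaussian tilt gives quantitative content to local convergence theory. With high probability, Algorithm 1.1 reaches a region of superlinear convergence for the penalty problem after polynomially many evaluations, however degenerate the constraints are. With a feasible starting point and randomly relaxed constraints, the same is true for the nonlinear program. Among bounds for the penalty problem that are polynomial in the dimension, the dependence $L^2\Delta^4/\theta^6$ cannot be replaced by a smaller power.

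Several questions remain. First, our upper bounds count evaluations and require global subproblem solutions. They do not show that a method using only convex and equality constrained quadratic programs, such as the SEQP variant in [13], has polynomial smoothed running time. Second, we do not claim that the powers of $n$ and $p$ in (3.3), or the penalty parameter in Theorem 3.2, are optimal. Third, our lower bounds concern local minimizers and use a dimension that grows slowly with $\kappa$. The optimal exponents for first-order stationary points, and in fixed dimension, may be smaller.

## References

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

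[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: power and limitations*, in Proc. Conference on Learning Theory, 2020.

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[7] D. Cifuentes and A. Moitra, *Polynomial time guarantees for the Burer–Monteiro method*, arXiv:1912.01745, 2019.

[8] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[9] L. Devroye, G. Lugosi, and G. Neu, *Prediction by random-walk perturbation*, in Proc. Conference on Learning Theory, 2013.

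[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[11] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013), pp. 532–569.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

[13] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: local convergence*, Technical Report RAL-TR-2009-002, Rutherford Appleton Laboratory, 2009.

[14] L. Michel and A. Scott, *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*, arXiv:2310.19594, 2023.

[15] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

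[16] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[17] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.
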